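# A Short Proof of a Corrected Convergence Rate for Global Loadings in Biclustered Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ma, Wang and Wang (2025) model a $p\times q$ matrix time series by strong common factors and weak cluster-specific factors. Their main theorem asserts that a projected autocovariance estimator recovers the global loading spaces at rate $T^{-1/2}$, however $p$, $q$ and the sample size $T$ diverge. We show that this is false as stated, and we give a short proof of a corrected theorem. Let $d$ be the order of the number of block clusters. Under their assumptions, with moment and mixing bounds uniform in the dimensions, the error is $O_p(T^{-1/2}+d^{-1/2})$. This is the asserted rate when $T=O(d)$. The proof shows that the projection step is a second-order perturbation, so the projected data need no separate analysis. Under one further moment condition, the error equals a deterministic bias plus $O_p(T^{-1/2})$, which determines exactly when the asserted rate holds. In an example satisfying all the original assumptions, the bias has order $d^{-1}$, and the asserted rate fails whenever $T/d^2\to\infty$.

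## 1 Introduction

Economic data often arrive as a sequence of tables, with countries in the rows and indicators in the columns. Some shocks move the whole table, while others reach only one group of countries and one group of indicators. To find such groups, He et al. (2025) proposed the model

$$X_t=RG_tC^\top+\Gamma F_t\Lambda^\top+E_t,\qquad t=1,\dots,T. \tag{1.1}$$

Here $X_t$ is $p\times q$, $G_t$ holds the common factors, $F_t$ holds the cluster-specific factors and $E_t$ is noise. Their biclustering procedure depends on estimates $\widehat R,\widehat C$ of the global loadings. Their main result, Theorem 3.1 of that paper, asserts that

$$\|\widehat R\widehat R^\top-RR^\top\|+\|\widehat C\widehat C^\top-CC^\top\|=O_p(T^{-1/2}) \tag{1.2}$$

as $T,p,q\to\infty$, with no condition on relative growth. The weak factors bias the estimator, and (1.2) cannot hold in this generality. Our aim is to correct the statement and prove it simply. We first review the work on which we build.

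### 1.1 Closely Related Work

Lam and Yao (2012) estimate loading spaces from lagged autocovariances, and Wang et al. (2019) extend the method to matrices. Yu et al. (2022) refine an initial estimate of one loading space by projecting the data on the other. The estimator of He et al. (2025) combines these ideas.

Chen et al. (2022) express the estimator of Wang et al. through the singular vectors of an unfolded autocovariance tensor. Han et al. (2024) study its iterated projections under serially independent Gaussian noise, and note that projecting commutes with forming autocovariances. We take both observations from these papers. That only part of a perturbation moves a left singular subspace at first order is familiar from Cai and Zhang (2018).

The closest result on clustering is for vector series. Zhang et al. (2023, Theorem 1) obtain the rate $T^{-1/2}+p^{-\delta/2}$ with about $p^\delta$ clusters, under $\psi$-mixing, $T=O(p)$ and $p^\delta=o(T)$. They remark that the second term vanishes when the two kinds of factors are independent and have orthogonal loadings. Our corrected rate is the matrix analogue of theirs. Chen et al. (2026) study a different grouped matrix model, in which the members of a group share their loadings. Their initial rates also contain a deterministic bias.

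### 1.2 Contributions

Let $d=p^{\delta_1}q^{\delta_2}$, with $\delta_1,\delta_2$ as in Assumption 1 below.

Firstly, we prove the rate $T^{-1/2}+d^{-1/2}$ under the assumptions of He et al., read with constants uniform in the dimensions. A direct analysis expands the initial matrix into products of factor and noise terms. It then repeats the expansion for the projected data, which depend on the initial estimator. We replace both stages by one deterministic inequality, whose proof shows that projection changes the matrix only by a squared error. The argument needs no rotation matrices, distinct eigenvalues or random matrix theory. Fourth moments suffice, and the only outside results used are the inequalities of Davis–Kahan and Davydov.

Secondly, we disprove (1.2) by an example that satisfies the original assumptions as printed. A second example shows that $d^{-1/2}$ cannot be improved under the weaker form of their Assumption 4(ii) that our proof uses.

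Thirdly, under the additional moment condition (3.1), we show that (1.2) holds if and only if the population bias is $O(T^{-1/2})$. Under (3.1) and $d=o(T^{1/2})$, we also correct the companion theorem on cluster-specific loadings.

The proofs of He et al. are in a supplement that we have not seen. We use none of their lemmas, and we do not locate the faulty step.

### 1.3 Organizations and Notations

Section 2 describes the model and the estimators, and Section 3 states the theorems. Section 4 gives the counterexamples and Section 5 concludes. Proofs are in the Supplementary Material, where Sections A.1 and A.2 contain the whole proof of the main theorem.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathcal M(\cdot)$ for the column space. The $j$-th largest singular value and eigenvalue are $\sigma_j$ and $\lambda_j$. For matrices with orthonormal columns, $\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|$. For centred vector processes $a_t,b_t$, put

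$$\Sigma_{ab}(l)=\mathbb E\,a_tb_{t+l}^\top,\qquad \widehat\Sigma_{ab}(l)=\frac1{T-l}\sum_{t=1}^{T-l}a_tb_{t+l}^\top .$$

Throughout, $N=pq$ and the number of lags $l_0\ge1$ is fixed. Limits are taken as $T,p,q\to\infty$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $T,p,q$.

## 2 Model Setup and Methodology

In (1.1), $R$ is $p\times k_0$ and $C$ is $q\times r_0$. The matrices $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_m)$ and $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)$ are $p\times k$ and $q\times r$, with blocks of sizes $p_i\times k_i$ and $q_j\times r_j$. Using lower-case letters for vectorized matrices, we have

$$x_t=Bg_t+Lf_t+e_t,\qquad B=C\otimes R,\quad L=\Lambda\otimes\Gamma .$$

We number the assumptions as He et al. do.

**Assumption 1.** The numbers $k_0,r_0$ are fixed and all $k_i,r_j$ are bounded. For constants $\delta_1,\delta_2\in(0,1)$, we have $p_i\asymp p^{1-\delta_1}$ and $q_j\asymp q^{1-\delta_2}$.

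It follows that $k\asymp m\asymp p^{\delta_1}$ and $r\asymp n\asymp q^{\delta_2}$. Hence $kr\asymp d$, $d\to\infty$ and $d\le N$.

**Assumption 2.**

- (i) $R$ and $C$ have orthonormal columns, with entries $O(p^{-1/2})$ and $O(q^{-1/2})$ respectively.
- (ii) $\Gamma$ and $\Lambda$ have orthonormal columns, with squared row norms of order $p^{\delta_1-1}$ and $q^{\delta_2-1}$ respectively.
- (iii) $\|R^\top\Gamma\|\le c_0$ and $\|C^\top\Lambda\|\le c_0$ for a constant $c_0<1$.
- (iv) No $\Gamma_i\Gamma_i^\top$ or $\Lambda_j\Lambda_j^\top$ splits into two diagonal blocks after a permutation of the indices.

**Assumption 3.** The factors are centred and strictly stationary, with cross-covariances depending only on the lag. They are independent of the noise, and $\mathbb E\|g_t\|^4+\mathbb E\|f_t\|^4=O(N^2)$. For $0\le l\le l_0$:

- (i) all singular values of $\Sigma_{gg}(l)$ have order $N$, and all those of $\Sigma_{ff}(l)$ have order $N/d$;
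- (ii) $\|\Sigma_{gf}(l)\|=O(Nd^{-1/2})$ and $\|\Sigma_{gg}(l)^{-1/2}\Sigma_{gf}(l)\Sigma_{ff}(l)^{-1/2}\|\le c_0$, and likewise with $f$ and $g$ exchanged.

The moment bound is the uniform version of the original requirement of finite fourth moments. It holds whenever the standardized factor entries have bounded fourth moments. He et al. assume independent noise in their text but display only zero correlation. Remark A.1 shows that either suffices for our main theorem.

### 2.1 Estimation for the loading matrices of common factors

The estimator depends on the data only through the matrices $\Sigma_l=\widehat\Sigma_{xx}(l)$, $1\le l\le l_0$. For a matrix $W$ with orthonormal columns $w_1,\dots,w_s\in\mathbb R^q$, define

$$M(W)=\sum_{l=1}^{l_0}\sum_{i,j=1}^s\Sigma^W_{l,ij}(\Sigma^W_{l,ij})^\top,\qquad \Sigma^W_{l,ij}=(w_i\otimes I_p)^\top\Sigma_l\,(w_j\otimes I_p).$$

Thus $\Sigma^W_{l,ij}$ is the sample cross-moment of $X_tw_i$ and $X_{t+l}w_j$. The numbers of factors are taken as given.

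**Algorithm 1** (He et al., 2025).

1. Let $\widehat R^0$ consist of the leading $k_0$ eigenvectors of $M(I_q)$. Obtain $\widehat C^0$ in the same way from the transposed data, using $r_0$ eigenvectors.
2. Let $\widehat R$ consist of the leading $k_0$ eigenvectors of $M(\widehat C^0)$. Obtain $\widehat C$ in the same way from the transposed data and $\widehat R^0$.

Transposing the data permutes the rows and columns of each $\Sigma_l$. The algorithm can therefore be run on any list of $N\times N$ matrices. We write $R_*,C_*$ for its output on the population list $\Sigma_l=\Sigma_{xx}(l)$.

### 2.2 Estimation for the loading matrices of cluster-specific factors

The estimators $\widehat\Gamma,\widehat\Lambda$ are the output of Algorithm 1, with ranks $(k,r)$, on the series

$$(I_p-\widehat R\widehat R^\top)X_t(I_q-\widehat C\widehat C^\top).$$

Their targets are the column spaces of $(I_p-RR^\top)\Gamma$ and $(I_q-CC^\top)\Lambda$. Let $\Gamma_\perp$ and $\Lambda_\perp$ be orthonormal bases of these spaces.

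## 3 Asymptotic Properties

Two further assumptions govern dependence over time.

**Assumption 4.**

- (i) For some $\gamma>2$, the strong mixing coefficients of each of $\{g_t\}$ and $\{f_t\}$ satisfy $\sum_{h\ge1}\alpha(h)^{1-2/\gamma}=O(1)$.
- (ii) For $1\le l\le l_0$, the entries of $\widehat\Sigma_{gf}(l)-\Sigma_{gf}(l)$ and $\widehat\Sigma_{fg}(l)-\Sigma_{fg}(l)$ have mean square $O\{N^2/(dT)\}$, uniformly.

**Assumption 5.** The noise is $e_t=\Omega\sum_{s\ge0}\phi_s\eta_{t-s}$, where $\Omega$ is $N\times N$, $\|\Omega\|=O(1)$ and $\sum_s|\phi_s|=O(1)$. The entries $\eta_{t,i}$ are i.i.d. with mean zero, variance one and bounded fourth moment.

He et al. multiply the series in Assumption 4(i) by powers of $p$ and $q$, which does not affect convergence. We take the series themselves to be bounded.

Their printed Assumption 4(ii) imposes the bound $O\{N^2/(dT)\}$ on the variance of each single product, such as $g_{t,j}f_{t+l,i}$. That form excludes even independent Gaussian factors, and it implies ours by Jensen's inequality. Our upper bounds therefore hold under either form.

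We begin with the main theorem.

**Theorem 3.1.** *Under Assumptions 1–5,*

$$\operatorname{dist}(\widehat R,R)+\operatorname{dist}(\widehat C,C)=O_p\big(T^{-1/2}+d^{-1/2}\big).$$

*In particular, (1.2) holds if $T=O(d)$.*

To describe what happens for larger $T$, we add the condition

$$\mathbb E\|g_t\|^{2\gamma}+\mathbb E\|f_t\|^{2\gamma}=O(N^\gamma). \tag{3.1}$$

Moments of this order accompany the same mixing assumption in Wang et al. (2019, Condition 2). Define

$$b_*=\operatorname{dist}(R_*,R)+\operatorname{dist}(C_*,C),\qquad \rho=N^{-1}\max_{1\le l\le l_0}\{\|\Sigma_{gf}(l)\|+\|\Sigma_{fg}(l)\|\}.$$

Both are nonrandom, and $\rho=O(d^{-1/2})$.

**Theorem 3.2.** *Under Assumptions 1–5 and (3.1), the following hold.*

- *(i) $\operatorname{dist}(\widehat R,R_*)+\operatorname{dist}(\widehat C,C_*)=O_p(T^{-1/2})$. Hence (1.2) holds if and only if $b_*=O(T^{-1/2})$.*
- *(ii) $b_*=O(\rho+d^{-1})$. In particular, (1.2) holds if $\rho=0$ and $T=O(d^2)$.*
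- *(iii) If the noise is white, $R^\top\Gamma=0$ and $C^\top\Lambda=0$, then $b_*=0$ for all large $p,q$. In this case (1.2) holds with no growth restriction.*

Thus, under (3.1), $T^{-1/2}$ always bounds the sampling error. What (1.2) omits is the bias, which also carries over to the cluster-specific loadings.

**Theorem 3.3.** *Under Assumptions 1–5, (3.1) and $d=o(T^{1/2})$,*

$$\operatorname{dist}(\widehat\Gamma,\Gamma_\perp)+\operatorname{dist}(\widehat\Lambda,\Lambda_\perp)=O_p\big(dT^{-1/2}+\rho+d^{-1}+d/N\big).$$

Theorem 3.2 of He et al. asserts the rate $dT^{-1/2}$ alone. (It calls $k,r$ fixed. We read this as given, since Assumption 1 forces them to diverge.) Our bound reduces to that rate when $T=O\{\min(d^3,N^2)\}$.

## 4 Counterexamples

Fix any $\delta_1,\delta_2\in(0,1)$, and let $l_0$, $k_0$, $r_0$ and all $k_i,r_j$ equal one. Take equal cluster sizes $p_1\asymp p^{1-\delta_1}$ and $q_1\asymp q^{1-\delta_2}$, both divisible by four. Write $\iota_s=s^{-1/2}(1,\dots,1)^\top\in\mathbb R^s$.

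For the loadings, set $\Gamma_i=\iota_{p_1}$ and $\Lambda_j=\iota_{q_1}$. Let $R$ and $C$ have entries $\pm p^{-1/2}$ and $\pm q^{-1/2}$, with three quarters of the signs positive in every cluster.

For the factors, let $\xi_t$ be i.i.d. uniform on $\{0,1\}$. Let $z_t$ and the entries of the $m\times n$ matrix $Z_t$ be centred Gaussian MA(1) processes with variance one and lag-one correlation $1/2$. Let $E_t$ be standard Gaussian white noise. Take all these processes independent, and for $\kappa\in\{0,1\}$ put

$$G_t=2\sqrt N\,\xi_t\xi_{t+1}z_t,\qquad F_t=2\sqrt{N/d}\,(1-\xi_t)(1-\xi_{t+1})Z_t+\kappa d^{-1/2}G_t\,\iota_m\iota_n^\top .$$

The switches $\xi_t$ are there only to meet the printed form of Assumption 4(ii).

**Proposition 4.1.** *Both models satisfy Assumptions 1–5 and (3.1).*

*(i) For $\kappa=0$, the printed form of Assumption 4(ii) also holds, and*

$$\operatorname{dist}(\widehat R,R)=\{\sqrt3/16+o(1)\}\,d^{-1}+O_p(T^{-1/2}).$$

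*So (1.2) fails if $T/d^2\to\infty$. If $T/d^4\to\infty$, then $\operatorname{dist}(\widehat\Gamma,\Gamma_\perp)$ is not $O_p(dT^{-1/2})$.*

*(ii) For $\kappa=1$,*

$$\operatorname{dist}(\widehat R,R)=\{\sqrt3/4+o(1)\}\,d^{-1/2}+O_p(T^{-1/2}).$$

*So (1.2) fails if $T/d\to\infty$.*

The failure does not require a very long series. Take $\kappa=0$, $\delta_1=\delta_2=1/8$ and $p=q=T=j^8$ with $j$ even. Then $d=T^{1/4}$, and the error has exact order $T^{-1/4}$.

## 5 Conclusion

The rate (1.2) is false in the generality claimed. Under Assumptions 1–5 the correct worst-case rate is bounded by $T^{-1/2}+d^{-1/2}$, and the second term cannot be reduced. Under (3.1), the rate (1.2) holds exactly when the population bias is $O(T^{-1/2})$. We have not examined the results of He et al. on factor numbers and cluster memberships. Any step in their proofs that uses the two loading rates should be rechecked with the bias included.

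## Supplementary Material

In Sections A.1–A.4 we divide $x_t,g_t,f_t,e_t$ by $\sqrt N$ and keep their names. This changes no estimator.

### A.1 Two technical lemmas

We use two classical inequalities.

**(DK)** Let $M,M'$ be symmetric with $\lambda_j(M)>\lambda_{j+1}(M)$, and let $U,U'$ consist of their leading $j$ eigenvectors. Then

$$\operatorname{dist}(U,U')\le\frac{2\|M-M'\|}{\lambda_j(M)-\lambda_{j+1}(M)}.$$

This is trivial if the right side is at least one. Otherwise it is the $\sin\Theta$ theorem of Davis and Kahan (1970) combined with Weyl's inequality.

**(Dav)** If real variables $Y,Y'$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(Y,Y')|\le12\,\alpha^{1-2/\gamma}\|Y\|_{L^\gamma}\|Y'\|_{L^\gamma}$ (Davydov, 1968).

Let $\Sigma=(\Sigma_1,\dots,\Sigma_{l_0})$ be a list of matrices cut into equal blocks $\Sigma_{l,ij}$. Its *unfolding* $\mathcal U(\Sigma)$ places all the blocks side by side, in lexicographic order of $(l,i,j)$. Matrix products act on each member of a list, and we put

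$$\|\Sigma\|_F^2=\sum_l\|\Sigma_l\|_F^2=\|\mathcal U(\Sigma)\|_F^2.$$

The unfolding has two elementary properties.

**(U1)** For conformable matrices,

$$\mathcal U\{(W_1\otimes V_1)^\top\Sigma\,(W_2\otimes V_2)\}=V_1^\top\,\mathcal U(\Sigma)\,(I_{l_0}\otimes W_1\otimes W_2\otimes V_2).$$

Indeed, block $(l,a,b)$ of either side is $\sum_{i,j}(W_1)_{ia}(W_2)_{jb}V_1^\top\Sigma_{l,ij}V_2$.

**(U2)** Suppose each $\Sigma_l$ has $s\times s$ square blocks and singular values in $[a,b]$. Then the singular values of $\mathcal U(\Sigma)$ lie in $[a\sqrt{l_0s},\,b\sqrt{l_0s}]$. Indeed, $\mathcal U(\Sigma)\mathcal U(\Sigma)^\top$ is the sum of the $l_0s$ diagonal blocks of the matrices $\Sigma_l\Sigma_l^\top$.

For the input of Algorithm 1 we use $p\times p$ blocks and put $S=\mathcal U(\Sigma)$. By (U1),

$$M(W)=S\,\Pi_W S^\top,\qquad \Pi_W=I_{l_0}\otimes WW^\top\otimes WW^\top\otimes I_p. \tag{A.1}$$

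Here $\Pi_W$ is an orthogonal projection, and $\|\Pi_W-\Pi_{W'}\|\le2\operatorname{dist}(W,W')$.

**Lemma A.1.** *Run Algorithm 1 on $\Sigma_l=B\Theta_lB^\top+\Delta_l$, where all singular values of each $\Theta_l$ lie in $[K^{-1},K]$. Then*

$$\operatorname{dist}(\widehat R,R)+\operatorname{dist}(\widehat C,C)\lesssim\|\Delta B\|_F+\|\Delta\|_F^2,$$

*with a constant depending only on $K,k_0,r_0,l_0$. The same bound holds for $\widehat R^0,\widehat C^0$.*

*Proof.* Put $\beta=\|\Delta B\|_F$ and $\tau=\|\Delta\|_F$, so that $\beta\le\tau$. Transposing the data exchanges $R$ and $C$ and preserves $K,\beta,\tau$. Each bound for the rows therefore holds for the columns too.

By (U1), $S=A+D$, where

$$A=R\,\mathcal U(\Theta)J^\top,\qquad J=I_{l_0}\otimes C\otimes C\otimes R,\qquad D=\mathcal U(\Delta).$$

By (U2), $AA^\top$ has column space $\mathcal M(R)$ and its nonzero eigenvalues have order one. Also $\|D\|\le\tau$, and (U1) gives $\|DJ\|_F=\|(C\otimes I_p)^\top\Delta B\|_F\le\beta$. Hence

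$$\|M(I_q)-AA^\top\|\le2\|DA^\top\|+\|D\|^2\lesssim\beta+\tau^2. \tag{A.2}$$

Now (DK) proves the claim for $\widehat R^0$, and by symmetry for $W=\widehat C^0$. In particular, $\operatorname{dist}(W,C)\lesssim\min(1,\tau+\tau^2)\lesssim\tau$.

Since $A\Pi_C=A$,

$$\|S(I-\Pi_W)\|\le\|A(\Pi_C-\Pi_W)\|+\|D\|\lesssim\tau .$$

Because $I-\Pi_W$ is an orthogonal projection, (A.1) gives

$$\|M(I_q)-M(W)\|=\|S(I-\Pi_W)\|^2\lesssim\tau^2 .$$

So $M(W)$ also satisfies (A.2), and (DK) proves the claim for $\widehat R$. ∎

**Lemma A.2.** *Under Assumptions 1–5, for $a,b\in\{g,f,e\}$ and $1\le l\le l_0$,*

$$\|\widehat\Sigma_{ab}(l)-\Sigma_{ab}(l)\|_F=\begin{cases}O_p(T^{-1/4}),&(a,b)=(g,g)\text{ or }(f,f),\\ O_p(T^{-1/2}),&\text{otherwise.}\end{cases}$$

*If (3.1) also holds, the rate is $T^{-1/2}$ in every case.*

*Proof.* *The pairs $(g,f)$ and $(f,g)$.* There are $O(d)$ entries. After rescaling, each has mean square $O\{1/(dT)\}$ by Assumption 4(ii).

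*A factor and the noise.* Assumption 5 gives $\sum_h|\mathbb E\,e_t^\top e_{t+h}|\lesssim1$. For $a\in\{g,f\}$ we have $\mathbb E\|a_t\|^2\lesssim1$, so by independence

$$\mathbb E\|\widehat\Sigma_{ae}(l)\|_F^2=(T-l)^{-2}\sum_{s,t}\mathbb E(a_s^\top a_t)\,\mathbb E(e_{s+l}^\top e_{t+l})\lesssim T^{-1}.$$

The pair $(e,a)$ is treated in the same way.

*The pair $(e,e)$.* For fixed $s,s',i,j$, the products $\eta_{t-s,i}\,\eta_{t+l-s',j}$ are uncorrelated across $t$ and have bounded variance. So the centred time average of $N^{-1}\eta_{t-s}\eta_{t+l-s'}^\top$ has mean squared Frobenius norm $O(T^{-1})$, uniformly in $s,s'$. Sum these averages with weights $\phi_s\phi_{s'}$, using Minkowski's inequality and $\|\Omega\|\lesssim1$.

*The pairs $(g,g)$ and $(f,f)$.* Let $Y_t=a_ta_{t+l}^\top$. Let $Y'_t$ be $Y_t$ or a truncation of it, and let a bar denote the centred time average. For $h>l$, the mixing coefficient of $Y'_t$ at distance $h$ is at most $\alpha(h-l)$.

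Take an independent matrix $\Xi$ of i.i.d. standard Gaussians, and write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Applying (Dav) conditionally on $\Xi$, and then Jensen's inequality, gives

$$\mathbb E\|\overline{Y'}\|_F^2=\mathbb E\langle\Xi,\overline{Y'}\rangle^2\lesssim T^{-1}\big(\mathbb E|\langle\Xi,Y'_1\rangle|^\gamma\big)^{2/\gamma}\lesssim T^{-1}\big(\mathbb E\|Y'_1\|_F^\gamma\big)^{2/\gamma}.$$

(Dimension-free bounds of this kind go back to Dehling and Philipp, 1982.) Under (3.1), take $Y'_t=Y_t$. Otherwise take $Y'_t=Y_t\mathbf 1\{\|Y_t\|_F\le T^{1/4}\}$. Then $\mathbb E\|\overline{Y'}\|_F^2\lesssim T^{-1/2}$, and

$$\mathbb E\|\overline{Y}-\overline{Y'}\|_F\le2T^{-1/4}\,\mathbb E\|Y_1\|_F^2\le2T^{-1/4}\,\mathbb E\|a_1\|^4\lesssim T^{-1/4}.\qquad∎$$

### A.2 Proof of Theorem 3.1

Put $u_t=Lf_t+e_t$, so that $x_t=Bg_t+u_t$. For $0\le l\le l_0$,

$$\Sigma_{uu}(l)=L\Sigma_{ff}(l)L^\top+\Sigma_{ee}(l).$$

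The first term has rank $O(d)$ and norm $O(d^{-1})$. The second has rank at most $N$ and norm $O(N^{-1})$. Therefore

$$\|\Sigma_{uu}(l)\|\lesssim d^{-1},\qquad\|\Sigma_{uu}(l)\|_F\lesssim d^{-1/2},\qquad\mathbb E\|u_t\|^2\lesssim1 . \tag{A.3}$$

Apply Lemma A.1 with

$$\Theta_l=\widehat\Sigma_{gg}(l),\qquad\Delta_l=B\widehat\Sigma_{gu}(l)+\widehat\Sigma_{ug}(l)B^\top+\widehat\Sigma_{uu}(l).$$

By Lemma A.2 and Assumption 3(i), the hypothesis on $\Theta_l$ holds for a fixed $K$ with probability tending to one.

The matrices $\Sigma_{gu}(l)$ and $\Sigma_{ug}(l)$ have bounded rank and norm $O(d^{-1/2})$. By Lemma A.2, the first two terms of $\Delta_l$ thus have Frobenius norm $O_p(T^{-1/2}+d^{-1/2})$. By the same lemma and (A.3), the third has Frobenius norm $O_p(T^{-1/4}+d^{-1/2})$. Moreover, $\mathbb E\|B^\top u_t\|^2\le k_0r_0\|\Sigma_{uu}(0)\|\lesssim d^{-1}$, so the Cauchy–Schwarz inequality gives

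$$\mathbb E\|\widehat\Sigma_{uu}(l)B\|_F\le\big(\mathbb E\|u_t\|^2\;\mathbb E\|B^\top u_t\|^2\big)^{1/2}\lesssim d^{-1/2}.$$

Hence

$$\|\Delta B\|_F=O_p(T^{-1/2}+d^{-1/2}),\qquad\|\Delta\|_F^2=O_p(T^{-1/2}+d^{-1}),$$

and the theorem follows. ∎

**Remark A.1.** Theorem 3.1 remains true if the noise is only uncorrelated with the factors. Independence was used only to bound $\widehat\Sigma_{ae}$ and $\widehat\Sigma_{ea}$ for $a\in\{g,f\}$. By Latała (2005), an $N\times T$ matrix of independent centred entries with bounded fourth moments has expected norm $O(\sqrt N+\sqrt T)$. Summing over the moving-average weights gives $\mathbb E\|(e_1,\dots,e_T)\|\lesssim1+\sqrt{T/N}$. Both cross terms therefore have Frobenius norm at most

$$(T-l)^{-1}\|(e_1,\dots,e_T)\|\,\|(a_1,\dots,a_T)\|_F=O_p(T^{-1/2}+N^{-1/2}).$$

This suffices because $N\ge d$.

### A.3 Proof of Theorem 3.2

*Part (ii).* Use the decomposition of Section A.2 with population moments in place of sample moments. By (A.3), $\|\Delta\|_F\lesssim d^{-1/2}$ and $\|\Delta B\|_F\lesssim\rho+d^{-1}$. Lemma A.1 gives the bound on $b_*$.

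The proof of that lemma also shows that each matrix diagonalized by the population algorithm is within $o(1)$ of the corresponding $AA^\top$. The eigengaps needed below are therefore bounded away from zero.

*Part (i).* Let $S$ and $S_*$ be the sample and population unfoldings. Then $\|S_*\|\lesssim1$, and $\|S-S_*\|=O_p(T^{-1/2})$ by Lemma A.2. For any $W,W_*$ with orthonormal columns,

$$\|S\Pi_WS^\top-S_*\Pi_{W_*}S_*^\top\|\le(\|S\|+\|S_*\|)\|S-S_*\|+2\|S_*\|^2\operatorname{dist}(W,W_*).$$

Take $W=W_*=I_q$. By (DK) and symmetry, both initial estimators are within $O_p(T^{-1/2})$ of their population versions. Next take $W=\widehat C^0$, let $W_*$ be its population version, and apply (DK) again. This proves the bound for $\widehat R$, and by symmetry for $\widehat C$. The equivalence follows from the triangle inequality.

*Part (iii).* With white noise, $\Sigma_{xx}(l)=B\Sigma_{gx}(l)+L\Sigma_{fx}(l)$ for $l\ge1$. Let $S_1,S_2$ be the unfoldings of the two terms. By (U1), their columns lie in $\mathcal M(R)$ and $\mathcal M(\Gamma)$ respectively, and $S_1S_2^\top=0$ because $C^\top\Lambda=0$.

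As $R^\top\Gamma=0$, the matrix $S_*S_*^\top=S_1S_1^\top+S_2S_2^\top$ commutes with $RR^\top$. So does the projection on its leading $k_0$ eigenvectors. Commuting orthogonal projections at distance less than one are equal. The initial population estimate of $\mathcal M(R)$ is therefore exact for large $p,q$, and likewise for $\mathcal M(C)$.

The second step then uses $X_tC=RG_t+E_tC$. The lagged covariances of its columns have their column spaces in $\mathcal M(R)$, so this step is exact too. The same holds for $C$. ∎

### A.4 Proof of Theorem 3.3

We use a standard perturbation bound; see Luo et al. (2020). Orthogonal projections of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. If $P$ projects on the column space of a matrix $A$ of rank $k$, it follows that

$$\|P-P'\|\le\|(I-P')A\|/\sigma_k(A). \tag{A.4}$$

If $P'$ projects on the leading $k$ left singular vectors of $A+D$, the numerator is at most $\sigma_{k+1}(A+D)+\|D\|\le2\|D\|$.

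Let $\varepsilon=\operatorname{dist}(\widehat R,R)+\operatorname{dist}(\widehat C,C)$. By Theorem 3.2, $\varepsilon=O_p(T^{-1/2}+\rho+d^{-1})=O_p(d^{-1/2})$. The matrix $H=(I_q-\widehat C\widehat C^\top)\otimes(I_p-\widehat R\widehat R^\top)$ satisfies $\|HB\|\le\varepsilon^2$. By Lemma A.2, the input of the algorithm is

$$H\widehat\Sigma_{xx}(l)H=HL\Sigma_{ff}(l)L^\top H+H\Sigma_{ee}(l)H+\Delta'_l,$$

where $\|\Delta'\|_F=O_p(T^{-1/2}+\varepsilon^4+\varepsilon^2\rho)$. Thus

$$d\|\Delta'\|_F=O_p(dT^{-1/2}+d^{-1}+\rho)=o_p(1).$$

The singular values of $(I_p-\widehat R\widehat R^\top)\Gamma$ and $(I_q-\widehat C\widehat C^\top)\Lambda$ are at least $(1-c_0^2)^{1/2}-\varepsilon$. Let $U$ and $V$ be orthonormal bases of their column spaces. With probability tending to one, the first term of the input equals $(V\otimes U)\Theta_l(V\otimes U)^\top$, where all singular values of $\Theta_l$ have order $d^{-1}$.

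For a $q\times s$ matrix $W$ with orthonormal columns, (U1) gives $M(W)=(A+D)(A+D)^\top$. Here

$$A=U\,\mathcal U(\Theta)\,(I_{l_0}\otimes V^\top W\otimes V^\top W\otimes U^\top),$$

and $D$ comes from the other two terms. By (U2),

$$\sigma_k(A)\gtrsim\sigma_r(V^\top W)^2\sqrt r/d,\qquad\|D\|\lesssim\|\Delta'\|_F+\sqrt s/N .$$

By (A.4), the distance from $U$ to the leading $k$ eigenvectors of $M(W)$ is at most a constant times

$$\sigma_r(V^\top W)^{-2}\big(d\|\Delta'\|_F+\sqrt{s/r}\;d/N\big). \tag{A.5}$$

For $W=I_q$ this is $o_p(1)$, since $\sqrt{q/r}\,d/N\asymp p^{\delta_1-1}q^{(\delta_2-1)/2}$. By symmetry, the initial column estimator $\widehat\Lambda^0$ satisfies $\operatorname{dist}(\widehat\Lambda^0,V)=o_p(1)$. Hence $\sigma_r(V^\top\widehat\Lambda^0)\to1$ in probability. Taking $W=\widehat\Lambda^0$ and $s=r$ in (A.5) gives

$$\operatorname{dist}(\widehat\Gamma,U)=O_p(dT^{-1/2}+\rho+d^{-1}+d/N).$$

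Finally, (A.4) applied to $(I_p-RR^\top)\Gamma$ and $P'=UU^\top$ gives $\operatorname{dist}(U,\Gamma_\perp)\le\varepsilon(1-c_0^2)^{-1/2}$. The bound for $\widehat\Lambda$ follows by symmetry. ∎

### A.5 Proof of Proposition 4.1

We return to the original scale.

*The assumptions.* The projections $P=\Gamma\Gamma^\top$ and $Q=\Lambda\Lambda^\top$ average within clusters. So $PR=\iota_p/2$ and $QC=\iota_q/2$, and $\|R^\top\Gamma\|=\|C^\top\Lambda\|=1/2$. Assumptions 1, 2 and 5 follow directly.

Put $\theta_0=1$ and $\theta_1=1/4$. For $l=0,1$,

$$\Sigma_{gg}(l)=\theta_lN,\qquad\Sigma_{ff}(l)=\theta_l\frac Nd\big(I+\kappa^2\iota_{mn}\iota_{mn}^\top\big),\qquad\Sigma_{fg}(l)=\Sigma_{gf}(l)^\top=\theta_l\frac{\kappa N}{\sqrt d}\,\iota_{mn}.$$

The normalized cross-covariances have norm $\kappa(1+\kappa^2)^{-1/2}$, so we may take $c_0=3/4$. The factors are jointly 1-dependent, and their standardized entries have bounded moments of every order. This gives Assumptions 3 and 4 and (3.1).

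If $\kappa=0$, then $G_tF_s=0$ for $|t-s|\le1$, because the product contains a factor $\xi_j(1-\xi_j)$. The printed form of Assumption 4(ii) then holds with left side zero.

*The bias.* Let $w$ be the initial population estimate of $C$. By Lemma A.1, as applied in Section A.3, we may choose its sign so that $\|w-C\|\to0$. The lag-one autocovariance of $X_tw$ is $(N/4)\Psi$, where

$$\Psi=hh^\top+d^{-1}(w^\top Qw)P,\qquad h=(C^\top w)R+\kappa d^{-1/2}(\iota_q^\top w)\,\iota_p .$$

Since $\Psi$ is positive semidefinite, $R_*$ is its leading eigenvector. As $\|\Psi-RR^\top\|\to0$, the leading eigenvalue $\lambda$ tends to one, and we may take $\|R_*-R\|\to0$. Multiplying $\lambda R_*=\Psi R_*$ by $I_p-RR^\top$ gives

$$\lambda\operatorname{dist}(R_*,R)=\Big\|(I_p-RR^\top)\Big\{\kappa d^{-1/2}(\iota_q^\top w)(h^\top R_*)\,\iota_p+d^{-1}(w^\top Qw)PR_*\Big\}\Big\| .$$

We have

$$\iota_q^\top w\to\tfrac12,\qquad h^\top R_*\to1,\qquad w^\top Qw\to\tfrac14,\qquad\|PR_*-\iota_p/2\|\to0,$$

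and $\|(I_p-RR^\top)\iota_p\|=\sqrt3/2$. So $\operatorname{dist}(R_*,R)$ is asymptotic to $(\sqrt3/16)d^{-1}$ if $\kappa=0$, and to $(\sqrt3/4)d^{-1/2}$ if $\kappa=1$. Theorem 3.2(i) now gives both expansions.

*The cluster-specific loadings.* Let $\kappa=0$ and $T/d^4\to\infty$. In the last step of Section A.4, $\|D\|/\sigma_k(A)=o_p(1)$. With probability tending to one, the columns of $\widehat\Gamma$ thus belong to positive eigenvalues, and so are orthogonal to $\widehat R$.

Since $R_*\in\mathcal M(\Psi)\subset\mathcal M(R)+\mathcal M(\Gamma)$, we have $\|\Gamma_\perp^\top R_*\|=\operatorname{dist}(R_*,R)$. Therefore, with probability tending to one,

$$\operatorname{dist}(\widehat\Gamma,\Gamma_\perp)\ge\|\Gamma_\perp^\top\widehat R\|\ge\operatorname{dist}(R_*,R)-\operatorname{dist}(\widehat R,R_*)=\{\sqrt3/16+o_p(1)\}\,d^{-1}.$$

This is not $O_p(dT^{-1/2})$. ∎
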